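\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}[2]{\mathrm{KL}\big(#1\,\big\|\,#2\big)}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cube}{\mathrm{Cube}(L)}
\newcommand{\Cell}{\mathrm{Cell}}
\newcommand{\Unif}{\mathrm{Unif}(\Y)}
\newcommand{\LSE}{L_{\mathrm{SE}}}
\newcommand{\es}{\epsilon_{\mathrm{score}}}

\title{A Short Proof of Almost Linear Convergence\\ for Quantized Transition Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

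\begin{document}
\maketitle

\begin{abstract}
Quantized Transition Diffusion (QTD), due to Huang et al., samples a density on $\R^d$ by
running a discrete diffusion on the binary labels of a grid. Their main theorem says that
$O(d\ln^2(d/\epsilon))$ expected score evaluations give total variation error $5\epsilon$,
with no boundedness assumption on the learned score. We give a short proof of this theorem,
for the same algorithm, assumptions and parameters. It has three ingredients: averaging the
density one coordinate at a time, three pointwise bounds on a product of coin flips, and the
inequality $\ln x\le x-1$. It uses no log-Sobolev inequality, Girsanov formula, chain rule for
relative entropy, or time-reversal theorem. The proof also shows that the sub-Gaussian
assumption can be dropped if the grid is enlarged.
\end{abstract}

\section{Introduction}

A diffusion model generates data by learning to undo a noising process \citep{ho}. In $\R^d$,
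the standard analyses discretize a reverse stochastic differential equation, and the number of
steps they need is polynomial in the inverse accuracy $1/\epsilon$ \citep{chen23,benton}. On a
finite space the noising process is a continuous-time Markov chain \citep{campbell,lou}, and
the learned reverse chain can be simulated exactly. \citet{chenying} used this to sample on the
hypercube at a cost logarithmic in $1/\epsilon$, assuming a bound on the learned score.
\citet{qtd} carried the method to continuous data by quantization, and replaced the
boundedness assumption by a truncation step. Their Theorem~4.1 is the subject of this paper.

We know of no proof of that theorem other than the original one, but there are alternatives for
some of its steps. The original proof controls the score error through the chain rule for the
Kullback--Leibler (KL) divergence over infinitesimal intervals, where \citet{chenying} use a
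Girsanov formula. \citet{liang} obtain the corresponding bound for general rates from the chain
rule and the Kolmogorov equations for conditional laws. \citet{kan} replace the log-Sobolev
inequality by a coupling, and treat the score error by an adjoint equation. On $n$ bits with
time horizon $T$, however, their bound multiplies the score error by a factor of order
$\sqrt{nT}$, so it does not give the theorem at its stated score tolerance.

In this work we prove the whole theorem from three elementary lemmas. Apart from calculus and
basic probability, the only result we quote is Pinsker's inequality. The simplifications are
the following.
\begin{itemize}[leftmargin=*]
\item We estimate the histogram error in $L^1$ rather than pointwise. No Taylor expansion or
uniform gradient bound is needed, and one inequality covers the tails, the rounding and the
early stopping (Lemma~\ref{lem:hist}).
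\item We read everything we need about the forward chain, including its mixing, directly from
its kernel (Lemma~\ref{lem:kernel}).
\item We compare only one-time marginals. The score error and the truncation are then handled
together by one scalar inequality, and the exact reverse process is never constructed
(Lemma~\ref{lem:kl}).
\end{itemize}

The contribution is the shorter route; the tools are known. The algorithm, and the observation
that truncation cannot increase the score error, are due to \citet{qtd}. The ratio bound and
early stopping estimate in Lemma~\ref{lem:kernel}, and the method of counting evaluations,
follow \citet{chenying}. \citet{aatu} bound the initialization error from the kernel in the
absorbing case. Differentiating relative entropy along two evolutions is classical; see
\citet{yau} and, for jump processes, \citet{hilder}. Our averaging estimate is an elementary
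form of the $L^1$ Poincar\'e inequality \citep[see][]{acosta}.

\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Problem setup.}
The target is a density $p_*\propto e^{-f_*}$ on $\R^d$. For probability densities or mass
functions we write $\TV(p,q)=\frac12\|p-q\|_1=\int(p-q)_+$. Pinsker's inequality states that
$\TV(p,q)^2\le\frac12\KL{p}{q}$ \citep[Lemma~2.5]{tsybakov}.

Let $\Y=\{0,1\}^n$, and let $y^i$ be $y$ with bit $i$ flipped. A curve $\mu_t$ of distributions
on $\Y$ \emph{follows the rates} $r_i(t,y)\ge0$ if it is Lipschitz and, for almost every $t$,
\begin{equation}\label{eq:master}
\dot\mu_t(y)=\sum_{i=1}^n\big[\mu_t(y^i)\,r_i(t,y^i)-\mu_t(y)\,r_i(t,y)\big]
\qquad\text{for all }y\in\Y.
\end{equation}
At such a time, substituting $y\mapsto y^i$ in the first term gives, for every $g\colon\Y\to\R$,
\begin{equation}\label{eq:weak}
\sum_y\dot\mu_t(y)\,g(y)=\sum_y\mu_t(y)\sum_i r_i(t,y)\big[g(y^i)-g(y)\big].
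\end{equation}
The forward process starts from a distribution $q_*$ on $\Y$ and flips each bit independently
at rate one. Its law $q^\to_s$ follows the rates $r_i\equiv1$ and is positive for $s>0$.

\medskip\noindent\textbf{Reverse process.}
Fix $0<\delta\le T$. For $0\le t<T$, define the reversed marginals and the \emph{score} by
\[
q^\gets_t=q^\to_{T-t},\qquad v_i(t,y)=q^\gets_t(y^i)/q^\gets_t(y).
\]
Then $q^\gets$ follows the rates $v$ on $[0,T-\delta]$, because both sides of
\eqref{eq:master} equal $\sum_i[q^\gets_t(y)-q^\gets_t(y^i)]$. A learned score is a measurable
function $\tilde v_i(t,y)>0$.\footnote{Allowing zeros adds nothing. If the loss is finite, they
occur only at a null set of times, which the sampler almost surely never queries.}
Its error is the score entropy \citep{lou},
\[
\LSE=\int_0^T\sum_y q^\gets_t(y)\sum_i D\big(v_i(t,y)\,\big\|\,\tilde v_i(t,y)\big)\,\dd t,
\qquad D(a\|b)=a\ln\frac ab-a+b\ \ge0 .
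\]

\noindent\textbf{Uniformization.}
Let $r$ be measurable rates with $\sum_i r_i\le\beta$ on a time interval $[a,b]$. Draw a
Poisson process of intensity $\beta$ on $[a,b]$. At each of its points $\tau$, move from the
current state $y$ to $y^i$ with probability $r_i(\tau,y)/\beta$, and stay at $y$ with the
remaining probability. It is well known that the law $\mu_t$ of the state follows the rates $r$
\citep{vandijk}. To see this, let $M_\tau$ be the transition matrix of one move and condition
on the last point before $t$:
\[
\mu_t=e^{-\beta(t-a)}\mu_a+\int_a^t\beta e^{-\beta(t-\tau)}M_\tau\mu_\tau\,\dd\tau .
\]
So $\mu_t$ is Lipschitz and $\dot\mu_t=\beta(M_t-I)\mu_t$ almost everywhere, which is
\eqref{eq:master}. The formula also shows that $\mu_t$ is positive if $\mu_a$ is.

\section{Quantized Transition Diffusion}

We now recall the three stages of the method of \citet{qtd}, and state one lemma for each.

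\subsection{Histogram Approximation}

Cut $\Cube=(-L,L]^d$ into $K^d$ cubic cells of side $l=2L/K$, and write $\Cell(y)$ for the cell
with label $y$. The quantized target is
\begin{equation}\label{eq:qstar}
q_*(y)=\frac{p_*(\Cell(y))}{p_*(\Cube)}\ \ge\ p_*(\Cell(y)).
\end{equation}
We use only the inequality, so training points outside the cube may be either discarded or
assigned to cells. A distribution $q$ on labels is decoded by drawing $y\sim q$ and then a
uniform point of $\Cell(y)$. The resulting density $Uq$ equals $l^{-d}q(y)$ on $\Cell(y)$, and
therefore $\TV(Uq,Uq')=\TV(q,q')$.

\begin{lemma}\label{lem:hist}
Suppose $\E_{p_*}\|x\|^2\le m_0$ and $\nabla f_*$ is $H$-Lipschitz. Let $\eta\ge0$, and let $q$
be a distribution with $q(y)\ge(1-\eta)\,p_*(\Cell(y))$ for all $y$. Then
\[
\TV(p_*,Uq)\le p_*\big(\R^d\setminus\Cube\big)+\tfrac12\,lH\sqrt{dm_0}+\eta .
\]
\end{lemma}
The proof is in Appendix~\ref{app:hist}. The slack $\eta$ will pay for early stopping.

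\subsection{Binary Encoding and the Forward Process}

Let $K$ be a power of two and $n=d\log_2K$. QTD labels a cell by the binary digits of its $d$
grid indices, so that $q_*$ is a distribution on $\Y=\{0,1\}^n$. Any other bijection would serve
equally well in what follows. The forward process started from $q_*$ satisfies three pointwise
bounds, proved in Appendix~\ref{app:kernel}.

\begin{lemma}\label{lem:kernel}
For all $s>0$, $y\in\Y$ and $1\le i\le n$:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item $q^\to_s(y)\ge(1-ns)\,q_*(y)$;
\item $q^\to_s(y)\le2^{-n}\exp(ne^{-2s})$, and hence $\KL{q^\to_s}{\Unif}\le ne^{-2s}$;
\item $q^\to_s(y^i)\le(1+1/s)\,q^\to_s(y)$.
\end{enumerate}
\end{lemma}

\subsection{Truncated Uniformization}

By Lemma~\ref{lem:kernel}(c), the true score satisfies
\begin{equation}\label{eq:beta}
\sum_i v_i(t,y)\le\beta_t:=2n\max\{1,(T-t)^{-1}\}.
\end{equation}
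QTD scales the learned score down until it obeys the same bound:
\[
\hat v_i(t,y)=\theta(t,y)\,\tilde v_i(t,y),\qquad
\theta(t,y)=\min\Big\{1,\ \frac{\beta_t}{\sum_j\tilde v_j(t,y)}\Big\}.
\]
It then simulates these rates by Algorithm~\ref{alg}. Each Poisson point costs one evaluation
of the vector $\tilde v(\tau,y)$.

\begin{algorithm}[ht]
\caption{\textsc{The QTD sampler} \citep[Algorithm~2]{qtd}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} times $0=t_0<\dots<t_W=T-\delta$ and a learned score $\tilde v$.
\STATE Draw $y\sim\Unif$.
\FOR{$w=1,\dots,W$}
\STATE Draw a Poisson process of intensity $\beta_{t_w}$ on $[t_{w-1},t_w]$.
\STATE At each of its points $\tau$, in increasing order, replace $y$ by $y^i$ with probability
$\hat v_i(\tau,y)/\beta_{t_w}$ for $1\le i\le n$, and keep $y$ with the remaining probability.
\ENDFOR
\STATE \textbf{return} a uniform point of $\Cell(y)$.
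\end{algorithmic}
\end{algorithm}

Let $\hat q_t$ be the law of $y$ at time $t$. Since $\beta_t$ is nondecreasing,
$\sum_i\hat v_i\le\beta_{t_w}$ on the $w$th interval. By Section~\ref{sec:pre}, $\hat q$ is
therefore positive and follows the rates $\hat v$. The output has density
$\hat p=U\hat q_{T-\delta}$.

\begin{lemma}\label{lem:kl}
For every learned score,
$\KL{q^\to_\delta}{\hat q_{T-\delta}}\le\KL{q^\to_T}{\Unif}+\LSE$.
\end{lemma}
The proof is in Appendix~\ref{app:kl}.

\section{Theoretical Results}

\noindent\textbf{General assumptions.}
The hypotheses are those of \citet{qtd}.
\begin{enumerate}[label=\textbf{[A\arabic*]},itemsep=0pt,leftmargin=3.5em]
\item\label{a1} $\E_{p_*}\|x\|^2\le m_0$.
\item\label{a2} $\|\nabla^2f_*\|\le H$ on $\R^d$.
\item\label{a3} $\E_{p_*}\exp(u^\top x)\le\exp(\sigma^2\|u\|^2/2)$ for all $u\in\R^d$.
\item\label{a4} $\LSE\le\es^2$.
\end{enumerate}

\begin{theorem}\label{thm:main}
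Assume \ref{a1}--\ref{a4} and let $\epsilon\in(0,1)$. Put
\[
L=\sigma\sqrt{2\ln(2d/\epsilon)},\qquad
l_0=\frac{\epsilon}{2H\big(\sigma\sqrt{2d\ln(2d/\epsilon)}+d+\sqrt{dm_0}\big)} .
\]
Let $K\ge2$ be the least power of two with $l=2L/K\le l_0$, and let
\[
n=d\log_2K,\qquad T=\ln(n/\epsilon)=\ln(d/\epsilon)+\ln\log_2K,\qquad 0<\delta\le\epsilon/n .
\]
Run Algorithm~\ref{alg} on any partition with $t_w-t_{w-1}\le\frac12(T-t_w)$ for all $w$, and
let $N$ be the number of score evaluations. Then
\begin{equation}\label{eq:main}
\TV(p_*,\hat p)\le3\epsilon+\es
\qquad\text{and}\qquad
\E N\le3n\big(T+\ln(1/\delta)\big).
\end{equation}
In particular, $\TV(p_*,\hat p)\le5\epsilon$ if $\es\le\epsilon/T$, and
$\E N=O(d\ln^2(d/\epsilon))$ if $\ln(1/\delta)=O(\ln(d/\epsilon))$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The statement contains Theorem~4.1 of \citet{qtd} and
makes three of its conventions explicit. First, they take $2L/l_0$ to be a power of two, in
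which case $l=l_0$. Second, here as there, $O(\cdot)$ refers to large $d/\epsilon$ and absorbs
logarithms of $H$, $\sigma$ and $m_0$; these parameters may grow polynomially in $d/\epsilon$.
Third, $\delta$ cannot be arbitrarily small in a complexity bound, since
$\E N\ge\int_0^{T-\delta}\beta_t\,\dd t\ge2n\ln(T/\delta)$. Their partition is the equality
case $T-t_w=(2/3)^wT$. Stopped at the first $W$ with $T-t_W\le\epsilon/n$, it is either empty
or has $\delta>2\epsilon/(3n)$, so the complexity bound applies.

\begin{table}[ht]
\centering\small
\caption{What each step of the two proofs rests on.}\label{tab}
\begin{tabular}{p{0.17\linewidth}p{0.43\linewidth}p{0.30\linewidth}}
\toprule
Step & \citet{qtd} & This paper\\
\midrule
Quantization & Pointwise density ratios, Taylor expansion, Fisher information bound (App.~D)
& Coordinate averaging and $\E\nabla f_*=0$\\
\midrule
Mixing & Subadditivity of entropy, modified log-Sobolev inequality, Gr\"onwall (App.~E)
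& Largest entry of the kernel\\
\midrule
Time reversal & Reverse kernels, backward Kolmogorov equation (App.~C)
& Substitution in \eqref{eq:master}\\
\midrule
Score error and truncation & KL chain rule, limits of conditional divergences, series
expansion (App.~F) & One derivative and $\ln x\le x-1$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} compares the two proofs. Ours also avoids three steps that need repair in the
original. With the stated $T$, Lemma~3.2 there bounds the initial KL divergence by $\epsilon$,
whereas the final argument uses $\epsilon^2$. Lemma~D.2 there uses $\|x\|\le2L$ on the cube,
which fails for $d>4$. Lemma~F.2 there bounds an upper Riemann sum of $1/s$ by the integral.
Theorem~\ref{thm:main} shows that their conclusion nevertheless holds with the stated parameters.

\begin{remark}[Sub-Gaussian tails are not needed]
The proof of \eqref{eq:main} uses \ref{a3} and the values of $L$ and $l_0$ only to obtain
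\begin{equation}\label{eq:grid}
p_*\big(\R^d\setminus\Cube\big)\le\epsilon\qquad\text{and}\qquad lH\sqrt{dm_0}\le\epsilon/2 .
\end{equation}
By Markov's inequality, these hold without \ref{a3} if we take $L=\sqrt{m_0/\epsilon}$ and
$l_0=\epsilon/(2H\sqrt{dm_0})$. Then $2L/l_0=4Hm_0\sqrt d\,\epsilon^{-3/2}$ is still
polynomial, so all conclusions of the theorem hold for this grid under \ref{a1}, \ref{a2} and
\ref{a4} alone.
\end{remark}

\section{Conclusion and Limitation}

The guarantee for QTD follows from an $L^1$ averaging estimate, the explicit bit-flip kernel and
one derivative of relative entropy. We have not improved the order of the complexity. Like the
original theorem, ours assumes an accurate discrete score and says nothing about the cost of
learning one.

\appendix

\section{Proof of Lemma~\ref{lem:hist}}\label{app:hist}

\begin{proof}
Write $p=p_*$ and $f=f_*$. Since $\|\nabla f(x)-\nabla f(0)\|\le H\|x\|$, the gradient
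$\nabla p=-p\nabla f$ is integrable. On almost every line parallel to an axis, $p$ and its
derivative are integrable, so $p$ tends to zero at both ends. Hence
$\E_p\nabla f=-\int\nabla p=0$, and so
$\E_p\|\nabla f\|^2\le\E_p\|\nabla f-\nabla f(0)\|^2\le H^2m_0$. By Cauchy--Schwarz,
\[
\sum_{j=1}^d\|\partial_jp\|_1=\E_p\sum_{j=1}^d|\partial_jf|\le H\sqrt{dm_0}.
\]

Extend the grid to all of $\R^d$. Let $A_j$ average a function over the grid interval containing
$x_j$, with the other coordinates fixed. Each $A_j$ is a contraction of $L^1$, and
$A=A_1\cdots A_d$ averages over cells. On a grid interval $I$ in direction $j$ we have
$|p-A_jp|\le\int_I|\partial_jp|\,\dd x_j$, which integrates to
$\|p-A_jp\|_1\le l\|\partial_jp\|_1$. Telescoping gives
\[
\|p-Ap\|_1\le\sum_{j=1}^d\big\|A_1\cdots A_{j-1}(p-A_jp)\big\|_1\le lH\sqrt{dm_0}.
\]

The hypothesis on $q$ says that $Uq\ge(1-\eta)Ap$ on $\Cube$. Therefore, on all of $\R^d$,
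\[
(p-Uq)_+\le p\,\mathbf 1_{\R^d\setminus\Cube}+(p-Ap)_++\eta\,Ap .
\]
Now integrate. Since $Ap$ is a probability density, the last two terms contribute
$\frac12\|p-Ap\|_1$ and $\eta$.
\end{proof}

\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

\begin{proof}
At time $s$, a bit differs from its initial value if its $\mathrm{Poisson}(s)$ number of flips
is odd. This has probability $\alpha=(1-e^{-2s})/2\le\min\{s,\frac12\}$. So, with $|y-z|$ the
Hamming distance,
\[
q^\to_s(y)=\sum_zq_*(z)\,\alpha^{|y-z|}(1-\alpha)^{n-|y-z|}.
\]
For (a), keep only the term $z=y$ and use $(1-\alpha)^n\ge1-ns$. For (b), the coefficient of
each $q_*(z)$ is at most $(1-\alpha)^n=2^{-n}(1+e^{-2s})^n\le2^{-n}\exp(ne^{-2s})$. For (c),
flipping one bit of $y$ multiplies each coefficient by at most
$(1-\alpha)/\alpha=1+2/(e^{2s}-1)\le1+1/s$.
\end{proof}

\section{Proof of Lemma~\ref{lem:kl}}\label{app:kl}

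\begin{proof}
On $[0,T-\delta]$, the curves $q^\gets$ and $\hat q$ are positive and follow the rates $v$ and
$\theta\tilde v$. In particular $F(t)=\KL{q^\gets_t}{\hat q_t}$ is Lipschitz. Put
$h=q^\gets_t/\hat q_t$ and $u_i=h(y^i)/h(y)$, and omit the arguments $(t,y)$. For almost
every $t$, using $\sum_y\dot q^\gets_t=0$ and then \eqref{eq:weak} for each curve,
\[
F'(t)=\sum_y\dot q^\gets_t\ln h-\sum_y\dot{\hat q}_t\,h
=\sum_yq^\gets_t\sum_i\big[v_i\ln u_i-\theta\tilde v_i(u_i-1)\big].
\]
Write $u_i=\frac{v_i}{\tilde v_i}\cdot\frac1\theta\cdot\frac{\theta\tilde v_iu_i}{v_i}$ and
apply $\ln x\le x-1$ to the last two factors. The unknown $u_i$ cancels:
\begin{align*}
v_i\ln u_i-\theta\tilde v_i(u_i-1)
&\le v_i\ln\frac{v_i}{\tilde v_i}+\Big(\frac1\theta-1\Big)v_i-v_i+\theta\tilde v_i\\
&=D(v_i\|\tilde v_i)+\Big(\frac1\theta-1\Big)(v_i-\theta\tilde v_i).
\end{align*}
The sum over $i$ of the last term is at most zero. Indeed, either $\theta=1$, or $\theta<1$ and
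$\sum_i\theta\tilde v_i=\beta_t\ge\sum_iv_i$ by \eqref{eq:beta}. Thus
$F'(t)\le\sum_yq^\gets_t\sum_iD(v_i\|\tilde v_i)$, and integration gives
$F(T-\delta)\le F(0)+\LSE$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{Accuracy.}
By \ref{a3} with $u=\pm(L/\sigma^2)e_j$ and Markov's inequality, each of the $2d$ events
$\{\pm x_j\ge L\}$ has probability at most $e^{-L^2/(2\sigma^2)}=\epsilon/(2d)$. Together with
$l\le l_0$, this gives \eqref{eq:grid}. By Lemma~\ref{lem:kernel}(a) and \eqref{eq:qstar},
Lemma~\ref{lem:hist} applies to $q^\to_\delta$ with $\eta=n\delta\le\epsilon$. Hence
\[
\TV(p_*,Uq^\to_\delta)\le\epsilon+\tfrac14\epsilon+\epsilon .
\]
Since $ne^{-2T}=\epsilon^2/n\le\epsilon^2$, Pinsker's inequality, Lemma~\ref{lem:kl} and
Lemma~\ref{lem:kernel}(b) give
\[
\TV(Uq^\to_\delta,\hat p)=\TV(q^\to_\delta,\hat q_{T-\delta})
\le\sqrt{(\epsilon^2+\es^2)/2}\le\tfrac34\epsilon+\es .
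\]
Adding the two displays yields $\TV(p_*,\hat p)\le3\epsilon+\es$. Now let $\es\le\epsilon/T$.
If $\epsilon<1/5$, then $T>1$ and the error is at most $4\epsilon$. Otherwise it is at most
$1\le5\epsilon$.

\medskip\noindent\textbf{Complexity.}
For $t\in[t_{w-1},t_w]$ we have $T-t\le\frac32(T-t_w)$, so $\beta_{t_w}\le\frac32\beta_t$.
As $\delta<1$,
\[
\E N=\sum_{w=1}^W\beta_{t_w}(t_w-t_{w-1})\le\frac32\int_0^{T-\delta}\beta_t\,\dd t
=3n\int_\delta^T\max\{1,1/s\}\,\dd s\le3n\big(T+\ln(1/\delta)\big).
\]
Finally, $K\le\max\{2,4L/l_0\}$ is bounded by a polynomial in $d/\epsilon$, $H$, $\sigma$ and
$m_0$. Thus $n=O(d\ln(d/\epsilon))$ and $T=O(\ln(d/\epsilon))$, and
$\E N=O(d\ln^2(d/\epsilon))$ whenever $\ln(1/\delta)=O(\ln(d/\epsilon))$.
\end{proof}

\end{document}
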